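\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{exm}{Example}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\begin{frontmatter}

\title{On the Best Delay Penalty for Unknown Users in Heterogeneous Distributed Resource Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study selfish users who split their loads among $m$ parallel $M/M/1$ servers. The operator may multiply the response time of each server by a constant weight in the users' objectives. It knows the service rates, but neither the number of users nor their loads. Without weights, the worst-case Price of Anarchy (PoA) is $m$. We prove that the best worst-case guarantee attainable with weights is $(1+o(1))(9\pi^2m/16)^{1/3}$. Attaining it requires penalizing identical servers differently: if equal rates must receive equal weights, the best guarantee is $(m/16)^{2/5}+O(m^{1/5})$. In that class, a capped square-root rule has PoA at most $(1+(m/16)^{1/5})^2$ for every $m$. The linear penalty of Kishor and Niyogi, with its parameter tuned optimally to the service rates, has worst-case PoA $\Theta(\sqrt m)$. All three upper bounds use explicit weights and hold for arbitrary unequal users at every stable load.
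\end{abstract}

\begin{keyword}
Resource allocation\sep Atomic splittable game\sep Price of anarchy\sep Penalty mechanism\sep Parallel queues
\end{keyword}
\end{frontmatter}

\section{Introduction}

In many distributed systems, jobs reach a shared pool of servers through dispatchers that act independently. Each dispatcher minimizes the response time of its own jobs and ignores the delay that it causes to the others. The resulting Nash equilibrium (NE) sends too much load to the fast servers. On $m$ parallel $M/M/1$ servers, its cost can exceed the optimum by a factor arbitrarily close to $m$~\cite{HR,WS}.

Kishor and Niyogi~\cite{KN} view this behavior as a Tragedy of the Commons and propose a simple remedy. Time spent at a server of rate $\mu_j$ is charged with weight $1+\beta\mu_j/\min_i\mu_i$, where $\beta\ge0$. For identical users, they show that this penalty moves load toward slower servers. They obtain a cost reduction under the additional hypothesis that the new loads lie on the segment between the old equilibrium and the optimum. They leave open both the choice of $\beta$ and the case of unequal users.

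The formula for this penalty mentions only the servers. This is valuable, because hardware changes slowly, whereas users arrive, leave, merge and split. It also raises a design question. If the weights are fixed before the users are known, how much of the factor $m$ can they remove? Should they be linear in the service rate? Should they be a function of the service rate at all?

The difficulty is that different populations call for different weights. A single user already routes optimally, and unequal weights can only mislead it. For infinitesimal users, the weights $\sqrt{\mu_j}$ are optimal at every load. One weight vector has to serve both populations and all those in between.

\subsection{Our Contribution}

We evaluate a weight vector by its worst equilibrium cost ratio over all finite populations with stable total load. The worst cases below range over all service rates of $m$ servers.

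\begin{itemize}
\item[$\triangleright$] We give a choice of $\beta$ for which the linear penalty has PoA at most $8\sqrt m$. In the worst case, no choice of $\beta$ improves the order $\sqrt m$ (Theorem~\ref{thm:lin}).

\item[$\triangleright$] We show that the weights $\sqrt{\mu_j}$, capped at a suitable level, have PoA at most $(1+(m/16)^{1/5})^2$. Among weights that treat identical servers equally, this is worst-case optimal up to an additive $O(m^{1/5})$ (Theorems~\ref{thm:cap} and~\ref{thm:caplow}).

\item[$\triangleright$] We construct weights that also use the rank of a server and have PoA at most $(9\pi^2m/16)^{1/3}+O(m^{1/4})$. Both the exponent and the leading constant are worst-case optimal among all constant weights (Theorems~\ref{thm:rank} and~\ref{thm:ranklow}).
\end{itemize}

Section~\ref{sec:rel} reviews earlier work, and Section~\ref{sec:pre} defines the model. Section~\ref{sec:char} gives the properties of equilibria on which the proofs rest. Sections~\ref{sec:lin}, \ref{sec:an} and~\ref{sec:gen} treat the three classes of penalties, and Section~\ref{sec:con} concludes.

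\section{Related Work}\label{sec:rel}

The comparison of selfish and optimal routing to parallel queues goes back to Bell and Stidham~\cite{BS}. For infinitesimal users, Haviv and Roughgarden~\cite{HR} and Wu and Starobinski~\cite{WS} proved that the PoA on $m$ exponential servers is $m$. Orda \emph{et al.}~\cite{ORS} established existence and uniqueness of equilibria for finitely many users on parallel links. Such equilibria cost no more than the equilibrium of infinitesimal users~\cite{HTW,BFH}, so $m$ remains the worst case over all populations. For $n$ users and arbitrarily many servers, Ayesta \emph{et al.}~\cite{ABP} placed the PoA between $n/(2\sqrt n-1)$ and $\sqrt n$. Their model includes server-dependent holding costs, but these are part of the input and also enter the social cost. Our weights are design variables and enter only the users' objectives.

A second line of research designs incentives. Swamy~\cite{Sw} showed that additive tolls can induce an optimal flow for atomic splittable users with known demands. For infinitesimal users with unknown demand, Christodoulou \emph{et al.}~\cite{CMP} improved the PoA on affine parallel links by modifying the latencies, and Colini-Baldeschi \emph{et al.}~\cite{CKS} studied when constant tolls are optimal at every demand. Ferguson \emph{et al.}~\cite{FBM} optimized worst-case tolls on two links under limited information about the network and the users' price sensitivities. We take the worst-case design viewpoint from these works. In our setting, the designer also does not know how the load is divided among users.

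The closest work is~\cite{KN}, from which we take the game and the form of the penalty. We know of no earlier guarantee of order less than $m$ for such weights that holds for all service rates and all populations, and of no earlier lower bound for them.

\section{Preliminaries}\label{sec:pre}

\subsection{Penalized Resource Allocation Model}

The servers have rates $\mu_1\ge\dots\ge\mu_m>0$. We write
\[
r_j=\sqrt{\mu_j},\qquad a_k=\sum_{j\le k}r_j,\qquad b_k=\sum_{j\le k}\mu_j,\qquad [x]_+=\max\{x,0\}.
\]
A \emph{population} consists of $n\ge1$ users with loads $\phi_i>0$ and total load $\Phi=\sum_i\phi_i<b_m$. User $i$ sends $y_{ij}\ge0$ to server $j$, where $\sum_jy_{ij}=\phi_i$. The profile is feasible if every server load $\lambda_j=\sum_iy_{ij}$ is less than $\mu_j$. Put
\[
d_j=\mu_j-\lambda_j,\qquad \rho_j=\frac{\lambda_j}{\mu_j},\qquad z_j=\frac{\mu_j}{d_j}=\frac1{1-\rho_j}.
\]
The mean response time at server $j$ is $1/d_j$.

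Given weights $w_j>0$, user $i$ minimizes $\sum_jw_jy_{ij}/d_j$ over its feasible strategies. Multiplying all weights by a constant does not change the equilibria. The weights can therefore always be written as $1+\sigma_j$ with penalties $\sigma_j\ge0$. We write
\[
\psi_j=w_j/\mu_j
\]
for the weighted response time of server $j$ when it is empty. Each user solves a convex problem, and its KKT conditions give the following.

\begin{fact}[{\cite[Fact 2]{KN}}]\label{fact:kkt}
A feasible profile is an NE if and only if there are $\alpha_i>0$ such that $w_j(d_j+y_{ij})/d_j^2\ge\alpha_i$ for all $i,j$, with equality whenever $y_{ij}>0$.
\end{fact}

\subsection{Centralized Benchmark}

As in~\cite{KN}, penalties are transfers and do not count toward the system cost
\[
C=\sum_j\frac{\lambda_j}{d_j}=\sum_j(z_j-1).
\]
Its minimum at total load $\Phi$ is denoted by $\OPT(\Phi)$. A superscript $s$ marks the social optimum.

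\begin{fact}[{\cite{BS}; \cite[Theorem 4]{KN}}]\label{fact:opt}
The optimal loads are $\lambda_j^s=[\mu_j-tr_j]_+$, where $t>0$ is determined by $\sum_j\lambda_j^s=\Phi$.
\end{fact}

Thus $\OPT$ is continuous and increasing, and it equals $a_m^2/(b_m-\Phi)-m$ for $\Phi$ close to $b_m$.

\begin{defn}
$\PoA(\mu,w)$ is the supremum of $C/\OPT(\Phi)$ over all populations and all their equilibria under the weights $w$. The best worst-case guarantee is
\[
V_m=\sup_\mu\ \inf_w\ \PoA(\mu,w).
\]
Weights are \emph{anonymous} if $\mu_i=\mu_j$ implies $w_i=w_j$. They are \emph{linear} if $w_j=1+\beta\mu_j/\mu_m$ for some $\beta\ge0$. Restricting the infimum to these classes defines $V_m^{\rm an}$ and $V_m^{\rm lin}$.
\end{defn}

\paragraph{Normalization}
Scaling all rates and loads by a common factor preserves utilizations and costs. It changes the weights of each of our three rules only by a common factor. In proving upper bounds, we may therefore assume $t=1$. Then $r_1>1$ and
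\begin{equation}\label{eq:norm}
d_j^s=r_j\min\{r_j,1\},\qquad c_j:=z_j^s-1=[r_j-1]_+,\qquad c:=\OPT(\Phi)=\sum_jc_j .
\end{equation}

\section{Characterization of Penalized Equilibria}\label{sec:char}

We first observe that weights lose nothing when the population is known. This is the multiplicative analogue of the toll result in~\cite{Sw}.

\begin{fact}\label{fact:known}
For every $\mu$ and every population, some weights have a socially optimal NE.
\end{fact}

\begin{proof}
Minimize $\sum_{i,j}(d_j^s+y_{ij})\ln(d_j^s+y_{ij})$ over nonnegative matrices with row sums $\phi_i$ and column sums $\lambda_j^s$. The KKT conditions give $u_i,v_j$ with $\ln(d_j^s+y_{ij})\ge u_i+v_j$, with equality if $y_{ij}>0$. Apply Fact~\ref{fact:kkt} with $w_j=(d_j^s)^2e^{-v_j}$ and $\alpha_i=e^{u_i}$.
\end{proof}

For an unknown population, we use only two monotonicity properties. They are a weighted form of Lemmas 3 and 4 of~\cite{KN}.

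\begin{lemma}\label{lem:Z}
For every NE there is a continuous function $Z:(0,\infty)\to(0,\infty)$ such that
\begin{enumerate}[label=(\roman*)]
\item $z_j=\max\{1,Z(\psi_j)\}$ for all $j$;
\item $xZ(x)$ is nondecreasing and $\sqrt x\,Z(x)$ is nonincreasing.
\end{enumerate}
In particular, $Z$ is decreasing.
\end{lemma}

\begin{proof}
Let $v_j=w_j/d_j=\psi_jz_j$. By Fact~\ref{fact:kkt}, $y_{ij}=d_j[\alpha_i/v_j-1]_+$. Summing over the users gives
\begin{equation}\label{eq:v}
v_j^2/\psi_j=v_jz_j=v_j+\sum_i[\alpha_i-v_j]_+ .
\end{equation}
Let $\alpha_1$ be the largest multiplier, and put $H(v)=\alpha_1+\sum_{i\ge2}[\alpha_i-v]_+$. The map $v\mapsto v^2/H(v)$ is a continuous increasing bijection of $(0,\infty)$ that fixes $\alpha_1$. Let $v(x)$ be its inverse and set $Z(x)=v(x)/x$. Then $xZ(x)=v(x)$ and $xZ(x)^2=H(v(x))$, which proves (ii).

If server $j$ is used, then $v_j<\alpha_1$, and \eqref{eq:v} reads $v_j^2/\psi_j=H(v_j)$. Hence $Z(\psi_j)=z_j>1$. If it is idle, then $\psi_j=v_j\ge\alpha_1$, so $Z(\psi_j)\le Z(\alpha_1)=1=z_j$.
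\end{proof}

The next lemma ties the equilibrium to the optimum.

\begin{lemma}\label{lem:pivot}
Under \eqref{eq:norm}, every feasible allocation of $\Phi$ has an index $\ell$ such that
\[
1<r_\ell\le1+\frac c\ell,\qquad z_\ell\le r_\ell,\qquad \sum_{j\le\ell}\rho_j\le\frac{\ell c}{\ell+c}.
\]
\end{lemma}

\begin{proof}
Let $S_i=\sum_{j\le i}(\rho_j-\rho_j^s)$ and $\mu_{m+1}=0$. The total loads agree, so $\sum_i(\mu_i-\mu_{i+1})S_i=0$. Hence there is a first index $\ell$ with $S_\ell\le0$. Then $\rho_\ell\le\rho_\ell^s$, and the inequality is strict if $\ell>1$. It follows that $r_\ell>1$ and $z_\ell\le r_\ell$. Since $c_j$ is nonincreasing, $\ell c_\ell\le c$. Finally, $\rho_j^s=c_j/(1+c_j)$, and concavity gives $\sum_{j\le\ell}\rho_j^s\le\ell c/(\ell+c)$.
\end{proof}

All our lower bounds come from two families of allocations.

\begin{lemma}\label{lem:test}
For $\zeta>\min_j\psi_j$, consider
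\begin{align*}
&\text{the one-user allocation} & z_j&=\max\{1,\sqrt{\zeta/\psi_j}\},\\
&\text{the many-user allocation} & z_j&=\max\{1,\zeta/\psi_j\}.
\end{align*}
Each costs at most $\PoA(\mu,w)$ times the optimum for its own total load. Moreover,
\begin{equation}\label{eq:heavy}
a_m^2\,\PoA(\mu,w)\ge\max\Big\{\sum_j\sqrt{\mu_jw_j}\,\sum_j\sqrt{\mu_j/w_j},\ \ \sum_jw_j\,\sum_j\mu_j/w_j\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $n$. Set $z_j=1$ if $\psi_j\ge\zeta$. Otherwise let $z_j>1$ solve
\[
\psi_j\big(z_j+z_j(z_j-1)/n\big)=\zeta .
\]
By Fact~\ref{fact:kkt}, sharing the resulting loads equally among $n$ users gives an NE with all multipliers equal to $\zeta$. The two allocations are the case $n=1$ and the limit $n\to\infty$, so the first claim follows from the continuity of $\OPT$. For \eqref{eq:heavy}, let $\zeta\to\infty$ and use $\OPT=a_m^2/\sum_jd_j-m$.
\end{proof}

\section{Tuning the Linear Penalty}\label{sec:lin}

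We begin with the penalty proposed in~\cite{KN}.

\begin{thm}\label{thm:lin}
For every $\mu$, the linear weights with $\beta=m\mu_m/a_m^2$ satisfy $\PoA(\mu,w)\le8\sqrt m$. For $m\ge4$, we have $V_m^{\rm lin}\ge(\lfloor\sqrt m\rfloor-1)/18$. Hence $V_m^{\rm lin}=\Theta(\sqrt m)$.
\end{thm}

\begin{proof}
\emph{Upper bound.} Assume \eqref{eq:norm} and rescale the weights to $w_j=\mu_j+\tau$, where $\tau=a_m^2/m$. Then $1<\psi_1\le\dots\le\psi_m$.

Suppose first that $a_m\ge2m$, so that $c\ge a_m-m\ge a_m/2$. With $\zeta=Z(1)$, Lemma~\ref{lem:Z} gives $\zeta/\psi_j\le Z(\psi_j)\le\zeta/\sqrt{\psi_j}$. The left inequality yields
\[
c\le\sum_jd_j^s=\sum_jd_j\le\sum_jw_j/\zeta\le2a_m^2/\zeta,
\]
and so $\zeta\le8c$. The right inequality yields $C\le\zeta\sum_jr_j/\sqrt\tau=\zeta\sqrt m\le8\sqrt m\,c$.

Now suppose that $a_m<2m$, so that $\sqrt\tau<2\sqrt m$. Take $\ell$ from Lemma~\ref{lem:pivot}. For $j\le\ell$,
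\[
Z(\psi_j)\le\frac{r_\ell\psi_\ell}{\psi_j}
=r_\ell+\frac{\tau(r_j^2-r_\ell^2)}{r_\ell(r_j^2+\tau)}\le r_\ell+\sqrt\tau\,(r_j-r_\ell),
\]
and hence $z_j-1\le2\sqrt m\,c_j$. For $j>\ell$, the inequality $\sqrt{w_\ell}\le\sqrt{1+\tau}+c_\ell$ gives
\[
Z(\psi_j)\le r_\ell\sqrt{\psi_\ell/\psi_j}=r_j\sqrt{w_\ell/w_j}\le\max\{1,r_j\}+r_jc/\sqrt\tau .
\]
Hence $z_j-1\le c_j+r_jc/\sqrt\tau$. Summing over all servers gives $C\le3\sqrt m\,c$.

\emph{Lower bound.} Let $q=\lfloor\sqrt m\rfloor-1$ and $N=m-1-q\ge q^2$. Take one server of rate $1$, $q$ servers of rate $q^{-2}$, and $N$ servers of rate $N^{-2}$. Then $a_m=3$. Write $w_j=1+\beta'\mu_j$. If $\beta'\le q^2$, the second product in \eqref{eq:heavy} is at least $N/(2q)\ge q/2$. If $\beta'>q^2$, the first product is at least $\sqrt{\beta'}\cdot q/\sqrt{2\beta'}\ge q/2$.
\end{proof}

\section{Optimal Anonymous Penalties}\label{sec:an}

The weights $\sqrt{\mu_j}$ suit infinitesimal users, but they drive a large user onto very slow servers. Capping them balances the two effects.

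\begin{thm}\label{thm:cap}
Let $R=(m/16)^{2/5}$. For every $m$ and every $\mu$, the weights
\[
w_j=\min\Big\{\sqrt{\mu_j},\ \frac{\sqrt{\mu_1}}{2R+1}\Big\}
\]
satisfy $\PoA(\mu,w)\le(1+\sqrt R)^2$.
\end{thm}

\begin{proof}
Fix an NE, assume \eqref{eq:norm}, and let $h=r_1/(2R+1)$. Define
\[
\gamma(r)=\frac{r}{Z(\min\{r,h\}/r^2)},\qquad \gamma_j=\min\{r_j,\gamma(r_j)\},\qquad\gamma_j^s=\min\{r_j,1\}.
\]
Then $d_j=r_j\gamma_j$ and $d_j^s=r_j\gamma_j^s$. By Lemma~\ref{lem:Z}, $\gamma$ is continuous and has the following properties:
\begin{enumerate}[label=(\alph*)]
\item on $(0,h]$, both $\gamma(r)$ and $r/\gamma(r)^2$ are nondecreasing;
\item on $[h,\infty)$, $\gamma(r)$ is nonincreasing and $r\gamma(r)$ is nondecreasing;
\item on $(0,\infty)$, $\gamma(r)/r$ is nonincreasing.
\end{enumerate}
Since $\sum_jd_j=\sum_jd_j^s$, for every $\kappa>0$ we have
\[
C-c=\sum_jT_j,\qquad T_j=(d_j^s-d_j)\Big(\frac1{\gamma_j\gamma_j^s}-\kappa\Big).
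\]
We shall choose $\kappa$ so that this sum is at most $(R+2\sqrt R)c$.

Call server $j$ \emph{underloaded} if $d_j>d_j^s$ and \emph{overloaded} if $d_j<d_j^s$. Other servers have $T_j=0$. We may assume that an underloaded server exists, since otherwise $C=c$. Put
\[
E=\gamma(\max\{h,1\})=\max_{r\ge1}\gamma(r).
\]

\medskip\noindent\emph{Underloaded servers.} Such a server has $1<\gamma_j\le\min\{r_j,E\}$. In particular, $E>1$. Since $(\gamma_j-1)/(r_j-1)\le\gamma_j/r_j$,
\[
d_j-d_j^s=r_j(\gamma_j-1)\le c_j(\gamma_j-1+\gamma_j/r_j)\le c_j\gamma_j .
\]
Therefore
\begin{equation}\label{eq:U}
T_j\le[\kappa E-1]_+\,c_j\qquad\text{and}\qquad T_j\le\kappa(E-1+\gamma_j/r_j)\,c_j .
\end{equation}

\medskip\noindent\emph{Fast overloaded servers.} Let $F$ be the set of overloaded servers with $r_j\ge\max\{h,1\}$. For $j\in F$, property (b) gives $d_j\ge E\max\{h,1\}$. Thus $d_j^s-d_j\le c_j$ and $1/\gamma_j\le(2R+1)/E$, so
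\begin{equation}\label{eq:F}
T_j\le\big[(2R+1)/E-\kappa\big]_+\,c_j .
\end{equation}

\medskip\noindent\emph{Slow overloaded servers.} Let $S$ be the set of the remaining overloaded servers, and suppose that $S\ne\emptyset$. Each $j\in S$ has $\gamma_j=\gamma(r_j)<\min\{r_j,1\}$. If $h\le1$, then (c) would give $\gamma(r_j)/r_j\ge\gamma(1)=E>1$. So $h>1$ and $E=\gamma(h)$, and there is $q<h$ with $\gamma(q)=1$.

By (a), every underloaded server has $r_j>q$, and hence $\gamma_j/r_j\le1/q$ by (c). Every $j\in S$ has $r_j<q$, and hence
\begin{equation}\label{eq:q}
r_j/\gamma_j^2\le q\le h/E^2 .
\end{equation}
Together with $\gamma_j<r_j$, this gives $\gamma_j^s>\gamma_j>1/q$. Consequently, $T_j\le0$ on $S$ if $\kappa\ge q^2$.

For arbitrary $\kappa$, we claim that
\[
T_j\le\frac4{27}\cdot\frac{r_j}{\gamma_j^2\sqrt\kappa}\qquad(j\in S).
\]
Assume $T_j>0$. If $r_j\ge1$, then $T_j=(r_j/\gamma_j)(1-\gamma_j)(1-\kappa\gamma_j)$. Here $x=\sqrt\kappa\,\gamma_j<1$ and $(1-\gamma_j)(1-\kappa\gamma_j)\le(1-x)^2$, so the claim follows from $x(1-x)^2\le4/27$. If $r_j<1$, then $T_j=(z_j-1)(1-x^2)$ with $z_j=r_j/\gamma_j$ and $x=\sqrt{\kappa r_j\gamma_j}$. The claim then follows from $z-1\le\sqrt{4/27}\,z^{3/2}$ and $x(1-x^2)\le\sqrt{4/27}$.

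Now $m=16R^{5/2}$ and $c_1\ge r_1-h=2Rh$. The claim and \eqref{eq:q} therefore give
\begin{equation}\label{eq:S}
\sum_{j\in S}T_j\le\frac{4mh}{27E^2\sqrt\kappa}\le\frac{32R^{3/2}}{27E^2\sqrt\kappa}\,c_1 .
\end{equation}

\medskip\noindent\emph{Choice of $\kappa$.} If $S=\emptyset$ or $q^2\le(R+1)/E$, take $\kappa=(R+1)/E$. The bounds above give $T_j\le Rc_j$ for every $j$, and we are done.

Otherwise $q^2>R/E$. We take $\kappa=\theta R$ with $\theta\le2/E$, so that $\kappa/q\le2\sqrt R$. By \eqref{eq:U} and \eqref{eq:S},
\[
T_j\le\big(\theta(E-1)R+2\sqrt R\big)c_j\quad(j\text{ underloaded}),\qquad
\sum_{j\in S}T_j\le\frac{32}{27E^2\sqrt\theta}\,Rc_1 .
\]
If $F=\emptyset$, take $\theta=16/(9E^2)$. This suffices, because
\[
\theta(E-1)+\frac{32}{27E^2\sqrt\theta}=1-\frac{(3E-4)^2}{9E^2}\le1 .
\]
If $F\neq\emptyset$, then $1\in F$ by (b). We distinguish two cases.
\begin{itemize}
\item If $E\le2$, take $\theta=2/E$. Then $T_j\le c_j$ on $F$ by \eqref{eq:F}, and $\sum_ST_j\le Rc_1$.
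\item If $E>2$, take $\theta=1/E$. Then $T_j\le(R+1)c_j/2$ on $F$, and $\sum_ST_j\le Rc_1/2$.
\end{itemize}
In both cases $\theta(E-1)\le1$ and $\sum_{F\cup S}T_j\le(R+1)\sum_Fc_j$. Since $R>1/4$, we have $1\le2\sqrt R$, and so $\sum_jT_j\le(R+2\sqrt R)c$.
\end{proof}

\begin{exm}
Let $m=512$. Without a penalty, the cost ratio can approach $512$. With $w_j=\min\{\sqrt{\mu_j},\sqrt{\mu_1}/9\}$, it is at most $9$ for all service rates and all populations.
\end{exm}

Two server speeds suffice for a matching lower bound.

\begin{thm}\label{thm:caplow}
$V_m^{\rm an}=(m/16)^{2/5}+O(m^{1/5})$.
\end{thm}

\begin{proof}
The upper bound is Theorem~\ref{thm:cap}. For the lower bound, write $N=m-1=512\,\xi^5$ and assume $\xi>1$. Take one server of rate $1$ and $N$ servers of rate $\varepsilon=\xi^2/N^2$. Up to scaling, anonymous weights equal some $W$ on the fast server and $1$ on the others.

Suppose that $W\le64\xi^2$. The many-user allocation with $\zeta=1/\varepsilon$ uses only the fast server. It has load less than $1$ and cost $1/(W\varepsilon)-1\ge8\xi N-1$. A load of $1$ can be carried by sending $1-\xi/N$ to the fast server and running the others at utilization $1/\xi$. This costs at most $N/\xi+N/(\xi-1)\le2N/(\xi-1)$. By Lemma~\ref{lem:test}, the PoA is at least $4\xi(\xi-1)-1$.

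Suppose that $W>64\xi^2$. The one-user allocation with $\zeta=9/\varepsilon$ has $z_j=3$ on the slow servers, so it costs at least $2N$. These servers carry a total load of $2\xi^2/(3N)$, while
\[
d_1=\min\{1,\sqrt{W\varepsilon}/3\}\ge8\xi^2/(3N).
\]
Hence $\Phi\le1-2\xi^2/N$, and the fast server alone can carry $\Phi$ at cost at most $N/(2\xi^2)$. The PoA is at least $4\xi^2$.

Since $4\xi^2=(N/16)^{2/5}$, the theorem follows.
\end{proof}

\section{Optimal Unrestricted Penalties}\label{sec:gen}

In the last construction, all slow servers come into use at the same moment. This is either too late for many small users or too early for one large user. Rank-dependent weights can bring them into use one at a time.

\subsection{A Rank-Based Penalty}

Let $m\ge1000$, and put
\[
Q=\Big(\frac{9\pi^2m}{16}\Big)^{1/3},\qquad L=\sqrt Q,\qquad k=\lceil\sqrt m\,\rceil,\qquad \Lambda=1+\ln m .
\]
Then $L\le Q/4$. For $0\le y<m$, let $\Psi(y)=Qm\big((1-y/m)^{-1/2}-1\big)$. The \emph{rank weights} are
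\begin{equation}\label{eq:rank}
w_j=\begin{cases}\min\{b_k,\ \mu_j\Psi_j\},&j\le k,\\ \mu_j\Psi_j,&j>k,\end{cases}
\qquad\text{where}\quad
\Psi_j=\begin{cases}Lj,&j\le k,\\ \Psi(j-1),&j>k.\end{cases}
\end{equation}
Servers of equal rate are ranked arbitrarily.

\begin{lemma}\label{lem:Psi}
The rank weights have the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\Psi(y)\ge Qy/2$. The sequences $\Psi_j/j$ and $\psi_j$ are nondecreasing, and $\psi_j\le\Psi_j$.
\item $\sum_{j\le k}1/\psi_j\le1+\Lambda/L$ and $\sum_{j>k}1/\psi_j\le4\Lambda/Q$.
\item $\sum_{j\le p}\Psi_j$ is at most $Lp^2$ for $p\le k$, and at most $2Qp^2$ for every $p\le m$.
\item $\sum_j\Psi_j^{-1/2}\le Q+2\sqrt{k/L}$.
\item For $c>0$ and $0<\ell\le m$, the function $f(y)=[1-\Psi(y)/(Qc)]_+$ satisfies $\int_0^\ell f\ge\ell c/(\ell+c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\Psi$ is convex, with $\Psi(0)=0$ and $\Psi'(0)=Q/2$. Hence $\Psi(y)/y$ is nondecreasing and at least $Q/2$, and $\Psi_j\ge Qj/4\ge Lj$ for $j>k$. This gives (i) and the second bound in (ii). The first bound in (ii) follows from $1/\psi_j\le\mu_j/b_k+1/(Lj)$.

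With $v=\sqrt{1-\ell/m}$, direct integration gives
\begin{equation}\label{eq:int}
\int_0^\ell\Psi=Qm^2(1-v)^2=\frac{Q\ell^2}{(1+v)^2}.
\end{equation}
Since $\Psi(j-1)\le\int_{j-1}^j\Psi$, part (iii) follows. Part (iv) follows in the same way from
\[
\int_0^m\Psi^{-1/2}=2\sqrt{\frac mQ}\int_0^1v^{3/2}(1-v)^{-1/2}\,dv=\frac{3\pi}4\sqrt{\frac mQ}=Q .
\]

For (v), the first zero $y^*$ of $f$ corresponds to $v=m/(m+c)$. If $\ell\le y^*$, then $m(1-v)\le cv$, so $\ell\le cv(1+v)$ and $\ell+c\le c(1+v)^2$. By \eqref{eq:int},
\[
\int_0^\ell f=\ell-\frac{\ell^2}{c(1+v)^2}\ge\frac{\ell c}{\ell+c}.
\]
If $\ell>y^*$, then \eqref{eq:int} at $y^*$ gives $\int_0^\ell f=mc/(m+c)\ge\ell c/(\ell+c)$.
\end{proof}

\begin{thm}\label{thm:rank}
For $m\ge1000$ and every $\mu$, the weights \eqref{eq:rank} satisfy
\[
\PoA(\mu,w)\le\Big(\frac{9\pi^2m}{16}\Big)^{1/3}+O(m^{1/4}),
\]
where the implied constant is absolute.
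\end{thm}

\begin{proof}
Fix an NE, assume \eqref{eq:norm}, and take $\ell$ from Lemma~\ref{lem:pivot}. Split the cost into $C_{>}=\sum_{j>\ell}(z_j-1)$ and $C_{\le}=\sum_{j\le\ell}(z_j-1)$. It suffices to prove
\begin{equation}\label{eq:goal}
C_{>}\le\big(Q\,\mathbf 1_{\ell\le k}+O(m^{1/4})\big)c,\qquad
C_{\le}\le\big(Q\,\mathbf 1_{\ell>k}+O(m^{1/4})\big)c .
\end{equation}
Items (i)--(v) below refer to Lemma~\ref{lem:Psi}.

\medskip\noindent\emph{Part 1: servers after $\ell$.} For $j>\ell$, Lemma~\ref{lem:Z} and $z_\ell\le r_\ell$ give
\[
z_j-1\le\big[r_\ell\sqrt{\psi_\ell/\psi_j}-1\big]_+=\big[\sqrt{w_\ell/\psi_j}-1\big]_+ .
\]
If $\psi_j<\Psi_j$, then $j\le k$ and $w_j=b_k\ge w_\ell$, so the right side is at most $c_j$. Hence
\[
C_>\le c+U,\qquad U=\sum_{j>\ell}\big[\sqrt{w_\ell/\Psi_j}-1\big]_+ .
\]
By (i), $w_\ell/\Psi_j\le r_\ell^2\,\ell/j$. Using $c_\ell\le c/\ell$, we obtain two bounds:
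\[
U\le\int_\ell^\infty\big[r_\ell\sqrt{\ell/y}-1\big]_+dy=\ell c_\ell^2\le c^2,
\qquad
U\le c_\ell\sum_{j>\ell}\sqrt{\ell/j}\le2c\sqrt{m/\ell}.
\]
If $\ell>k$, the second gives $U\le2m^{1/4}c$. If $\ell\le k$ and $c\le Q$, the first gives $U\le Qc$. If $\ell\le k$ and $c>Q$, then $r_j\le c_j+1$ and the triangle inequality give $\sqrt{w_\ell}\le\sqrt{b_k}\le c+\sqrt k$. By (iv),
\[
U\le c\,\big(1+\sqrt k/Q\big)\big(Q+2\sqrt{k/L}\big)=\big(Q+O(m^{1/4})\big)c .
\]
This proves the first half of \eqref{eq:goal}.

\medskip\noindent\emph{Part 2: servers up to $\ell$.} Let $p=\min\{\ell,\lceil2c\rceil\}$. The utilizations are nonincreasing in $j$, and $\sum_{j\le\ell}\rho_j\le c$. The servers $p,\dots,\ell$ together cost at most $2c$. Indeed, if $p=\ell$, then $z_\ell-1\le c$. If $p<\ell$, then these servers have $\rho_j\le c/p\le1/2$, so $z_j-1\le2\rho_j$.

We may thus assume $p\ge2$, which implies $c>1/2$ and $p<4c$. The sum $\sum_{i\le p}1/z_i=p-\sum_{i\le p}\rho_i$ is at least $p^2/(p+c)$ if $p=\ell$, and at least $p/2$ otherwise. In both cases it is at least $p^2/(8c)$. Lemma~\ref{lem:Z} gives $z_j/z_i\le1+\psi_i/\psi_j$ for all $i,j$. Summing over $i\le p$ and over $j$ in a set $J\subseteq\{1,\dots,p\}$, we get
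\begin{equation}\label{eq:J}
\sum_{j\in J}z_j\le8c\Big(1+\frac1{p^2}\sum_{i\le p}\Psi_i\,\sum_{j\in J}\frac1{\psi_j}\Big).
\end{equation}
If $p\le k$, take $J=\{1,\dots,p\}$. By (ii) and (iii), the right side is at most $8c(1+L+\Lambda)=O(m^{1/4})c$, as required.

Now let $p>k$, so that $\ell>k$ and $2c>k$. By \eqref{eq:J}, the servers $k+1,\dots,p$ cost at most $8c(1+8\Lambda)$. It remains to bound the first $k$ servers.

Put $\zeta=Lk\,Z(Lk)$. We claim that $\zeta\le Qc$. Suppose not. Lemma~\ref{lem:Z} gives $z_i\ge\zeta/\max\{\psi_i,Lk\}$ for every $i$. For $i>k$, it follows that $\rho_i\ge f(i-1)\ge\int_{i-1}^if$. On $[0,k]$ we have $f(y)\le1-y/(2c)$ by (i), and so
\[
\sum_{i\le k}\rho_i>k\Big(1-\frac{Lk}{Qc}\Big)\ge k-\frac{k^2}{4c}\ge\int_0^kf .
\]
Then (v) gives $\sum_{i\le\ell}\rho_i>\ell c/(\ell+c)$, contradicting Lemma~\ref{lem:pivot}. This proves the claim.

For $j\le k$ we have $\psi_j\le Lk$, and hence $z_j-1\le Z(\psi_j)\le\zeta/\psi_j$. By (ii), these servers cost at most $Qc(1+\Lambda/L)=(Q+O(m^{1/4}))c$. This proves the second half of \eqref{eq:goal}.
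\end{proof}

\subsection{A Matching Lower Bound}

The next proof shows that any weights that work for many users at every load must make the slow servers attractive to a single user.

\begin{thm}\label{thm:ranklow}
As $m\to\infty$, $V_m=(1+o(1))(9\pi^2m/16)^{1/3}$.
\end{thm}

\begin{proof}
The upper bound is Theorem~\ref{thm:rank}. Let $N=m-1$ and $\xi=N^{1/12}$. Take one server of rate $1$ and $N$ servers of rate $\varepsilon=\xi^2/N^2$. Fix arbitrary weights, scaled so that $\psi_1=1$. We may assume that $A=\PoA(\mu,w)$ is finite. Put $K=AN\ge N$. All $o(1)$ terms below are independent of the weights.

\medskip\noindent\emph{Many users.} For $\zeta>0$, define
\[
\delta=\delta(\zeta)=\frac1N\sum_{j\ge2}\min\{1,\psi_j/\zeta\}.
\]
For $\zeta>1$, the many-user allocation costs at least $\zeta-1$, and its total residual capacity is at least $N\varepsilon\delta$. Consider the allocation with residual capacity $N\varepsilon\delta/(1+\xi)$ on the fast server and $\xi\varepsilon\delta/(1+\xi)$ on each slow server. It carries at least as much load, and it costs at most $N\big((1+1/\xi)^2/\delta-1\big)$. Lemma~\ref{lem:test} therefore gives $\zeta-1\le K\big((1+1/\xi)^2/\delta-1\big)$. Hence
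\begin{equation}\label{eq:delta}
\delta(\zeta)\le\frac{\theta K}{K+\zeta},\qquad\text{where}\quad\theta=\Big(1+\frac1\xi\Big)^2\Big(1+\frac1N\Big).
\end{equation}
This also holds for $\zeta\le1$, since the right side is then at least $1$.

For every $\psi>0$ we have the identity
\[
\psi^{-1/2}=\frac34\int_0^\infty[1-\psi/\zeta]_+\,\zeta^{-3/2}\,d\zeta .
\]
Sum it over the slow servers, apply \eqref{eq:delta}, and substitute $\zeta=Ku$. This gives
\[
G:=\sum_{j\ge2}\psi_j^{-1/2}\ge\frac{3N}{4\sqrt K}\int_0^\infty\Big[1-\frac\theta{1+u}\Big]_+u^{-3/2}\,du .
\]
As $N\to\infty$, $\theta$ decreases to $1$, and the integral increases to $\int_0^\infty u^{-1/2}(1+u)^{-1}du=\pi$. Thus
\begin{equation}\label{eq:G1}
G\ge\big(3\pi/4-o(1)\big)\sqrt{N/A}.
\end{equation}

\medskip\noindent\emph{One user.} The one-user allocation with $\zeta=N^{3/2}$ costs at least $N^{3/4}G-N$. Its load is at most $1-N^{-3/4}+N^{-5/6}$. The fast server alone carries this load at cost at most $N^{3/4}/(1-N^{-1/12})$. By Lemma~\ref{lem:test},
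\begin{equation}\label{eq:G2}
G\le(1+o(1))A+N^{1/4}.
\end{equation}

If $A\le\eta N^{1/3}$ for a constant $\eta$, then \eqref{eq:G1} and \eqref{eq:G2} give $\eta^{3/2}\ge3\pi/4-o(1)$. Hence $A\ge\big((3\pi/4)^{2/3}-o(1)\big)N^{1/3}$.
\end{proof}

\subsection{Discussion on the Three Penalties}

On the two-speed system of Theorem~\ref{thm:caplow}, the PoA of every anonymous penalty exceeds that of the rank weights by a factor $\Omega(m^{1/15})$. Treating identical servers unequally is therefore necessary for the optimal order. The separation is asymptotic: the leading terms of the two guarantees cross only near $m=9\times10^{10}$. For systems of realistic size, Theorem~\ref{thm:cap} gives the better guarantee.

Our lower bounds concern constant weights on response time, chosen without knowledge of the population. They do not apply to prices that vary with the load in other ways. They also use the possibility that a single user controls all the traffic.

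\section{Conclusion and Future Work}\label{sec:con}

We determined how far fixed delay weights can reduce the inefficiency of unknown selfish users on $m$ parallel $M/M/1$ servers. The worst-case factor $m$ falls to order $m^{1/2}$ with linear weights, $m^{2/5}$ with anonymous weights, and $m^{1/3}$ with unrestricted weights. In the last two cases we also found the leading constant.

The leading constant for linear weights remains open, as does the computation of the best weights for a given vector of service rates. It would also be useful to know how the guarantee improves with partial information, such as bounds on the number of users. With complete information it equals $1$ (Fact~\ref{fact:known}).

\end{document}
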